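# Nash Equilibria in Graphical Games on Paths: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elkind, Goldberg and Goldberg showed that, for a graphical game with two actions per player on an $n$-vertex path, $O(n^2)$ arithmetic operations suffice to find an exact Nash equilibrium, and $O(n^3)$ suffice to compute a representation of all equilibria. We give a short, self-contained proof of both bounds, valid for arbitrary payoffs. The quadratic bound comes from one continuity argument: we follow a family of affine functions that starts at the constant $1$ and ends at the constant $-1$, and record how the root crosses the unit interval. No case analysis of the payoff matrices is needed on a path. We also give a short proof of their extension to two-action games on graphs of maximum degree 2, where an equilibrium can be found in polynomial time.

**Keywords:** graphical games, Nash equilibrium, breakpoint policy

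## 1. INTRODUCTION

In a graphical game, a model due to Kearns, Littman and Singh [6], the players are the vertices of a graph, and each payoff depends only on the actions of one player and its neighbours. Elkind, Goldberg and Goldberg [3] proved that exact equilibria can be computed efficiently when the graph is a path and every player has two actions. The purpose of this paper is to simplify the proof of that theorem. Some bound on the number of actions is essential: with 400 actions per player, the problem on a path is PPAD-hard [2].

### 1.1 Background

The algorithm of [6] makes two passes over a tree. In the terminology of [3], the *upstream pass* computes a *best response policy* for each player. This is the set of strategy pairs for the player and its parent that extend to an equilibrium of the subtree below. The *downstream pass* then reads an equilibrium off these sets.

Littman, Kearns and Singh [7] proposed to store only a curve through each set, called a *breakpoint policy*. It was shown in [3] that their algorithm is incorrect, because the curve must be allowed to double back. The same paper showed that, on a path, best response policies have quadratic size and the corrected breakpoint policies have linear size.

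The analysis in [3] solves a player's indifference condition for the strategy of its parent, which gives a fractional linear function. It separates three cases according to the coefficients of this function. In the main case, it treats pure strategies separately and examines the rectangles that are cut by the pole. This yields the cubic bound. The quadratic bound needs a further theorem [3, Theorem 6], whose proof is deferred to the report [4]. We were unable to consult the text of that report, so our comparison is with [3]. We know of no later proof.

### 1.2 Our Results

We prove the following theorem, which is Theorem 1 of [3].

**THEOREM 1.** *For a graphical game with two actions per player on an $n$-vertex path, a Nash equilibrium can be found in time $O(n^2)$, and a representation of all Nash equilibria can be computed in time $O(n^3)$. Here arithmetic operations and comparisons have unit cost.*

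The representation is the one used in [3, 6], namely the best response policies written as unions of rectangles. For rational payoffs, all numbers involved have polynomial length (Section 3.2).

The main simplification is in Section 3.1. We regard a player's gain from switching actions as an affine function of its parent's strategy, and follow the signs of this function at $0$ and $1$. Adding the constant functions $1$ and $-1$ at the two ends turns pure best responses into roots as well. The next breakpoint policy is then the trace of the root between two explicitly defined times, and no pole is ever met. This argument proves the quadratic bound on its own, without the cubic bound or Nash's existence theorem.

In Section 4 we also reprove Theorem 2 of [3]. The lower bounds of [3] are separate results and are not considered here.

**THEOREM 2.** *For a graphical game with two actions per player and rational payoffs on a graph of maximum degree 2, an exact Nash equilibrium can be found in polynomial time. Each probability is output in the form $r+s\sqrt{e}$ with $r,s,e$ rational.*

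Several ingredients come from earlier work. The two-pass scheme is from [6], and breakpoint policies are from [7] and [3]. Our proof of the cubic bound combines the endpoint argument of [6, Lemma 6] with the event points of [3]; its contribution is to show that this combination makes the case analysis unnecessary. The existence of a connected set of solutions across a parameter interval is in the spirit of Browder's theorem [1], which we do not use. For cycles, composing fractional linear maps is from [3], and event points were used as finite strategy sets in [5].

## 2. PRELIMINARIES AND NOTATION

Let the path be $V_1,\dots,V_n$, and let $x_j\in[0,1]$ be the probability that $V_j$ plays action 1 rather than action 0. We add dummy coordinates $x_0$ and $x_{n+1}$, on which no payoff depends.

Let $D_j(u,w)$ be the expected payoff to $V_j$ from action 1 minus its expected payoff from action 0, when $x_{j-1}=u$ and $x_{j+1}=w$. The only property of $D_j$ that we need is that it is affine in each argument. A strategy $v$ of $V_j$ is a best response to $(u,w)$ if and only if

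$$\big(v=0 \ \text{ or }\ D_j(u,w)\ge 0\big)\quad\text{and}\quad\big(v=1\ \text{ or }\ D_j(u,w)\le 0\big). \tag{1}$$

For $S\subseteq[0,1]^2$, put

$$F_j(S)=\{(v,w)\in[0,1]^2 \mid \text{(1) holds for some } u \text{ with } (u,v)\in S\}.$$

The *best response policies* are $\mathcal B_0=\{0\}\times[0,1]$ and $\mathcal B_j=F_j(\mathcal B_{j-1})$. Thus $\mathcal B_j$ consists of the pairs $(x_j,x_{j+1})$ that can be extended so that $V_1,\dots,V_j$ all play best responses. A *rectangle* is a product of two closed intervals, either of which may be a single point.

Suppose that $S_0=\mathcal B_0$, that $S_j\subseteq F_j(S_{j-1})$ for $1\le j\le n$, and that $S_n\neq\emptyset$. The *downstream pass* chooses $(x_n,x_{n+1})\in S_n$. Then, for $j=n,\dots,1$, it chooses $x_{j-1}$ so that $(x_{j-1},x_j)\in S_{j-1}$ and $x_j$ is a best response to $(x_{j-1},x_{j+1})$.

**LEMMA 1.** *Whatever choices are made, the downstream pass outputs a Nash equilibrium. If the $S_j$ are given as unions of rectangles, it runs in time linear in the total number of rectangles. If $S_j=\mathcal B_j$ for all $j$, every Nash equilibrium is a possible output.*

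PROOF. A choice of $x_{j-1}$ exists because $(x_j,x_{j+1})\in F_j(S_{j-1})$, and at the end every player satisfies (1). To find $x_{j-1}$, scan the rectangles $I\times J$ of $S_{j-1}$ with $x_j\in J$. For each of them, (1) imposes at most two linear inequalities on $x_{j-1}\in I$. Finally, any equilibrium, padded with $x_0=x_{n+1}=0$, satisfies $(x_j,x_{j+1})\in\mathcal B_j$ for all $j$ by induction. □

## 3. COMPUTING EQUILIBRIA ON A PATH

We begin with the representation of all equilibria. Let $X_0=X_1=\{0,1\}$. Let $X_{j+1}$ consist of $0$, $1$, and the roots in $[0,1]$ of those functions $D_j(a,\cdot)$, $a\in X_{j-1}$, that are not constant. Then $|X_{j+1}|\le|X_{j-1}|+2$, so $|X_j|\le j+2$. A *piece* of $X_j$ is a point of $X_j$ or the closed interval between two consecutive points.

**LEMMA 2.** *The set $\mathcal B_j$ is a union of $O(j^2)$ rectangles, each the product of a piece of $X_j$ and a piece of $X_{j+1}$. These rectangles can be computed from those of $\mathcal B_{j-1}$ in time $O(j^2)$.*

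PROOF. The set $\mathcal B_0$ is one such product. For $j\ge1$, let $[a,b]\times J$ be a rectangle of $\mathcal B_{j-1}$, and put

$$N=\{w\in[0,1]\mid D_j(a,w)\le0\text{ or }D_j(b,w)\le0\},$$
$$P=\{w\in[0,1]\mid D_j(a,w)\ge0\text{ or }D_j(b,w)\ge0\}.$$

Each of these sets is a union of at most two closed intervals with endpoints in $X_{j+1}$. As $u$ ranges over $[a,b]$, the value $D_j(u,w)$ ranges over the interval between $D_j(a,w)$ and $D_j(b,w)$. Hence (1) gives

$$F_j([a,b]\times J)=\big(J\times(N\cap P)\big)\ \cup\ \big((J\cap\{0\})\times N\big)\ \cup\ \big((J\cap\{1\})\times P\big).$$

Since $F_j$ commutes with unions, this expresses $\mathcal B_j$ as a union of $O(j^2)$ rectangles. Each is the product of a piece of $X_j$ and a run of consecutive pieces of $X_{j+1}$.

To list the products of pieces without repetition, sort $X_{j+1}$ once. For each piece of $X_j$, sweep through the pieces of $X_{j+1}$, counting the runs that have started and not yet ended. Together the sweeps take time $O(j^2)$. □

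Thus $\mathcal B_1,\dots,\mathcal B_n$ can be computed in time $O(n^3)$, and by Lemma 1 they represent all Nash equilibria. This proves the second part of Theorem 1.

### 3.1 One Equilibrium in Quadratic Time

*Definition 1.* A *breakpoint policy with $m$ segments* is a sequence of $m+1$ points of $[0,1]^2$ in which consecutive points share a coordinate, and the second coordinate is $0$ at the start and $1$ at the end. We identify it with the union of the segments joining consecutive points.

Unlike [3], we allow the curve to intersect itself. This makes no difference to Lemma 1.

**LEMMA 3.** *If $C$ is a breakpoint policy with $m$ segments, then $F_j(C)$ contains a breakpoint policy with at most $m+2$ segments, which can be found in time $O(m)$.*

PROOF. Let the points of $C$ be $(u_i,v_i)$ for $0\le i\le m$, so that $v_0=0$ and $v_m=1$. Repeat the first point at index $-1$ and the last point at index $m+1$. Define affine functions of $w$ by

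$$g_{-1}\equiv1,\qquad g_i=D_j(u_i,\cdot)\quad(0\le i\le m),\qquad g_{m+1}\equiv-1.$$

Extend $u_t$, $v_t$ and $g_t$ to real $t\in[-1,m+1]$ by linear interpolation. On each interval $[i,i+1]$, either $v_t$ or $g_t$ is independent of $t$. Moreover, for $w\in[0,1]$,

$$g_t(w)=0\quad\Longrightarrow\quad(v_t,w)\in F_j(C). \tag{2}$$

Indeed, we always have $(u_t,v_t)\in C$. For $0\le t\le m$ we have $g_t=D_j(u_t,\cdot)$, so $V_j$ is indifferent. For $t<0$ we have $v_t=0$, and $g_t(w)=0$ forces $D_j(u_0,w)<0$. For $t>m$ we have $v_t=1$, and $g_t(w)=0$ forces $D_j(u_m,w)>0$. So (1) holds for all $t$.

Now define

$$\beta=\min\{t\mid g_t(0)\le0\text{ and }g_t(1)\le0\},$$
$$\alpha=\max\{t\le\beta\mid g_t(0)\ge0\text{ and }g_t(1)\ge0\}.$$

Both exist, since the two sets are closed and contain $m+1$ and $-1$, respectively. Both can be found in time $O(m)$ by solving two linear inequalities on each interval $[i,i+1]$. If $\alpha=\beta$, then $g_\alpha\equiv0$, and by (2) we can output the single segment $\{v_\alpha\}\times[0,1]$.

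Suppose that $\alpha<\beta$. For $\alpha<t<\beta$, one of $g_t(0)$ and $g_t(1)$ is positive and the other is negative. By continuity, the negative one is the same throughout. Assume that it is $g_t(0)$; the other case is symmetric under $w\mapsto1-w$, with the output listed in reverse order. Continuity and the definitions of $\alpha$ and $\beta$ give

$$g_\alpha(0)=0<g_\alpha(1),\qquad g_\beta(0)<0=g_\beta(1).$$

So for every $t\in[\alpha,\beta]$ the function $g_t$ has a unique root

$$w_t=\frac{g_t(0)}{g_t(0)-g_t(1)}\in[0,1],$$

which moves continuously from $w_\alpha=0$ to $w_\beta=1$. By (2), the curve $(v_t,w_t)$ lies in $F_j(C)$.

The integers cut $[\alpha,\beta]$ into at most $m+2$ intervals. On each of them $v_t$ or $w_t$ is constant, so that part of the curve contains the axis-parallel segment joining its ends. We output the points $(v_t,w_t)$ for $t=\alpha$, for the integers strictly between $\alpha$ and $\beta$, and for $t=\beta$. □

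PROOF OF THEOREM 1, FIRST PART. The set $C_0=\mathcal B_0$ is a breakpoint policy with one segment. For $j=1,\dots,n$, Lemma 3 produces a breakpoint policy $C_j\subseteq F_j(C_{j-1})$ with at most $2j+1$ segments, in time $O(j)$. Apply Lemma 1 with $S_j=C_j$. Both passes take time $O(n^2)$. □

*Example.* In the game used in [3] to refute the algorithm of [7], we have $D_j(u,w)=10w-8u-1$, and $C$ has the points $(1,0),(1,.5),(0,.5),(0,1)$. Here $\alpha=-.9$ and $\beta=3.9$. The output is

$$(0,0),\ (0,.9),\ (.5,.9),\ (.5,.1),\ (1,.1),\ (1,1),$$

which doubles back as it should.

### 3.2 Size of the Numbers

Suppose that the payoffs are rationals of at most $L$ bits. After rescaling each player's payoffs, the coefficients of $D_j$ are integers of $O(L)$ bits. An element of $X_j$ arises from $0$ or $1$ by at most $j$ fractional linear maps with such coefficients, so it has $O(nL)$ bits.

By induction, the points defining $C_j$ lie in $X_j\times X_{j+1}$. For the points with integer $t\in(\alpha,\beta)$, this is immediate. At $\alpha$ and $\beta$, the second coordinate is $0$ or $1$. If either of these times lies strictly inside an interval $[i,i+1]$, its extremal definition prevents $g_t$ from being independent of $t$ there. So $v_t$ is constant on that interval, and belongs to $X_j$.

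In the downstream pass, start at a corner of a rectangle and always choose an endpoint of an admissible interval. Then $x_{j-1}$ either lies in $X_{j-1}$ or is the unique root of $D_j(\cdot,x_{j+1})$. Hence all numbers in both algorithms have $O(nL)$ bits.

## 4. EXTENSION TO MAXIMUM DEGREE 2

The components of such a graph are paths and cycles, so it remains to treat a cycle $V_1,\dots,V_n$, with indices taken modulo $n$. We reduce the problem to a search among $O(n)$ strategies per player.

Write $D_j(u,w)=auw+bu+cw+d$, and call $V_j$ *regular* if $ad\ne bc$. For a regular player, $D_j(u,w)=0$ is equivalent to $w=f_j(u)$, where $f_j(u)=-(bu+d)/(au+c)$ is an invertible fractional linear map. For any other player, fix a factorization $D_j(u,w)=p_j(u)q_j(w)$ into rational affine functions.

Let $H$ be the multigraph on $\{1,\dots,n\}$ in which player $V_j$ is an edge joining $j-1$ and $j+1$. It consists of one or two cycles. If all edges on the cycle through $i$ are regular, let $\varphi_i=f_{i-1}\circ\dots\circ f_{i+3}\circ f_{i+1}$ be the composition of their maps. The *seeds* of $i$ are the following numbers, of which there are at most six:

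- $0$ and $1$;
- the roots of $p_{i+1}$ and $q_{i-1}$, for whichever of these functions are defined and not constant;
- the real fixed points of $\varphi_i$, if it is defined and is not the identity.

A *candidate* for $k$ is a number in $[0,1]$ obtained by carrying a seed of some $i$ along a simple path of regular edges from $i$ to $k$, applying $f_j$ or $f_j^{-1}$ at each edge according to its direction. The path may be empty. Each $k$ has at most $12n$ candidates.

**LEMMA 4.** *There is a Nash equilibrium in which every $x_k$ is a candidate for $k$.*

PROOF. Every finite game has a mixed equilibrium [8], and the set of equilibria is compact. Let $x$ be the lexicographically smallest one. Call the edge $V_j$ *tight* if it is regular and $D_j(x_{j-1},x_{j+1})=0$. It suffices to show that each component $K$ of the spanning subgraph of tight edges contains some $k$ for which $x_k$ is a seed of $k$.

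Suppose that $K$ contains no such index, and let $i=\min K$. Decrease $x_i$ slightly, and update the other coordinates in $K$ so that its tight edges stay tight. This is possible if $K$ is a path. If $K$ is a cycle, then $x_i$ is a fixed point of $\varphi_i$ but not a seed, so $\varphi_i$ is the identity and the update is again consistent.

For a sufficiently small change, the coordinates in $K$ stay in $(0,1)$, and each $D_j$ keeps its sign (positive, negative or zero). Indeed, tight edges stay tight, and the other regular players have $D_j\ne0$. For a player that is not regular, each factor is constant, or has an unchanged argument, or is nonzero because its argument is not a seed. Thus (1) still holds for every player, contradicting the minimality of $x$. □

PROOF OF THEOREM 2. Paths are covered by Section 3. On a cycle, try every pair of candidates $(x_1,x_2)$. For $j=2,\dots,n-1$ in turn, list the candidate pairs $(x_j,x_{j+1})$ that can be reached with $V_2,\dots,V_j$ satisfying (1), keeping one predecessor for each. Then test (1) for $V_n$ and $V_1$. By Lemma 4, some attempt succeeds, and the predecessors give an equilibrium. There are $O(n^6)$ tests in all.

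A composition of at most $n$ of the maps $f_j^{\pm1}$ has integer coefficients of $O(nL)$ bits. Hence each candidate has the form $r+s\sqrt e$ with rationals of $O(nL)$ bits. Each test asks for signs of expressions involving at most two square roots, and these can be determined in polynomial time by squaring. □

## 5. OPEN PROBLEMS

Lemma 3 uses the fact that each player receives a single curve, which is why only two segments are added at each step. For two-action games on bounded-degree trees, explicitly stored breakpoint policies can be exponentially large [3]. Our argument does not settle the question, raised in [3], of whether some other method finds an exact equilibrium of such a game in polynomial time.
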